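# How Far a Mirror Map Can Move the Time-Uniform Rate Frontier of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen and Wang proved that SGD with a deterministic schedule can attain a time-uniform rate $h(n)/\sqrt n$ on smooth convex objectives exactly when $\sum_j h(2^j)^{-2}<\infty$. Here $h$ is eventually nondecreasing and $o(\sqrt n)$. We determine how far a change of geometry can improve this result. We study stochastic mirror descent in dual (lazy) form on an infinite-dimensional Hilbert space, with deterministic stepsizes and sub-Gaussian noise whose law may vary with time. The mirror map is fixed, strongly convex, and bounded on the ball of possible minimizers.

We characterize the rates that some such map achieves. In particular,
$$
\sqrt{\frac{\log n\cdot\log\log n\cdot\log\log\log\log n}{n}}
$$
is attained by lazy projection onto the ball, and no map attains a rate of smaller order. We also find the exact frontier of every radial map with a concave link. Lazy projection onto a box gains nothing over SGD, even in the plane.

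## 1 Introduction

Stochastic gradient descent (SGD) is often stopped by a rule that looks at the data. A guarantee that survives every such rule has the time-uniform form
$$
\mathbb P\bigl(f(x_n)-f^*\le C\,h(n)/\sqrt n\ \text{ for all } n\ge1\bigr)\ge1-\alpha. \tag{1}
$$
Write $h_j=h(2^j)$. For smooth convex objectives and sub-Gaussian noise, Li, Chen and Wang [1] showed that some deterministic schedule gives (1), uniformly over the problem class, if and only if
$$
\sum_{j\ge1}h_j^{-2}<\infty. \tag{2}
$$
As a result, every achievable rate can be replaced by one of smaller order.

The obstruction behind (2) is that noise accumulates in nearly flat directions and carries the iterate away. Mirror descent [2] offers a natural remedy. It accumulates the same weighted gradients, but passes the sum through a map that can compress large excursions:
$$
\theta_0=0,\qquad x_t=\nabla\psi^*(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta_tG(x_t,\xi_t). \tag{3}
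$$
The choice $\psi=\|\cdot\|^2/2$ is SGD. Restricting this $\psi$ to a convex set gives lazy projection [3]. For finite differentiable $\psi$, (3) is the usual Bregman proximal step. We keep the assumptions and the guarantee of [1], and ask which profiles $h$ become achievable when $\psi$ may be chosen.

### 1.1 Contributions

Let $\ell_k(n)$ denote the $k$-fold iterated logarithm.

**Theorem 1.1 (Frontier over all mirror maps, informal).** *Let $h$ be eventually nondecreasing and $o(\sqrt n)$. Consider the problem class of [1] in infinite dimension, and strongly convex maps $\psi$ that are bounded on the ball of possible minimizers. Some such map and some deterministic schedule make (3) satisfy (1) if and only if*
$$
\sum_{i=1}^j\frac1{h_i^2}=O\left(\frac{\log(16+h_j^2/j)}{\log\log(16+h_j^2/j)}\right). \tag{4}
$$
*Lazy projection onto the ball achieves every such profile.*

Thus the series (2) may diverge, but only at the speed allowed by (4). The rate $\sqrt{\ell_1\ell_2\ell_4/n}$ is attained, and no rate of smaller order is. The third logarithm is indeed absent. Two further results show which geometries help.

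- **Radial maps.** Suppose that $\nabla\psi^*$ sends radius $u$ to radius $r(u)$, with $r$ concave. We find the exact frontier for each such $r$. It coincides with (2) precisely when $\sum_{k\ge2}1/(r(2^k)^2\log k)<\infty$. For example, the unconstrained map $\psi(x)=(e^{\|x\|^2}-1)/2$ attains $\sqrt{\ell_1\ell_2\ell_3\ell_4/n}$ without knowing the distance to a minimizer. SGD cannot attain this rate.
- **Boxes.** Keeping the iterates bounded is not enough. Coordinatewise maps with a bounded concave link have frontier (2), already in two dimensions.

Our lower bounds concern the raw iterate of (3). They do not cover averaging, time-varying regularizers, or greedy projection, which overwrites $\theta_t$. Greedy projection onto the same ball attains $\sqrt{\ell_1/n}$ (Remark 3.5), so the two standard ways of projecting have different optimal rates. The factor $\ell_4$ in the lower bound uses independent noise whose direction changes with time. With i.i.d. noise we exclude every rate $o(\sqrt{\ell_1\ell_2/n})$ (Remark 4.6).

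### 1.2 Related works

The closest work is [1], whose characterization is the case $r(u)=u$ of Theorem 2.4. We adapt its dyadic epochs, its additive restart inequality and its Gaussian block argument. The restart inequality builds on the moving comparators of Zamani and Glineur [4], which Liu and Zhou [5] extended to stochastic mirror descent.

Kornowski and Shamir [6] proved that $\sqrt{\log n/n}$ is the optimal anytime rate in expectation for greedily projected SGD on Lipschitz convex objectives over bounded domains. Time-uniform rates are also known under strong convexity [7] and for clipped SGD under heavy tails [8]. Ou and Wang [9] used a shallow hinge to turn accumulated noise into a lower bound for inverse-square-root stepsizes. Each single trial in our lower bound uses that mechanism.

In adversarial online learning, mirror descent with varying stepsizes can fail when the Bregman divergence is unbounded [10], and stabilization repairs it [11]. Upper bounds for (3) are commonly proved with the Fenchel coupling; see, for example, [12]. We know of no earlier exact time-uniform frontier for a non-quadratic mirror map.

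### 1.3 Technical overview

Call $Q=\sum_t\eta_t^2$ the energy of the schedule. In a flat direction, $\theta_t$ is a random walk whose excursions reach order $\sqrt{Q\log\log Q}$. An excursion of size $u$ costs about $u\,r(u)$ in Fenchel coupling. Undoing it requires larger steps, which add energy. For SGD this feedback blows up unless (2) holds. For slowly growing $r$, infinite energy is affordable. The limit then comes from short-time fluctuations, which cap the average step near time $2^j$ at order $h_j/(j2^{j/2})$.

For sufficiency, we prove an iterated-logarithm bound on the coupling and enlarge the steps as the energy grows. For necessity, we place many independent excursion trials in one instance. Their directions are chosen so that even a non-radial map barely couples them. Hardy's inequality then bounds how much of $\sum_j h_j^{-2}$ can accumulate at each energy level.

## 2 Preliminaries

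Fix $L,R,\sigma>0$ and an infinite-dimensional separable real Hilbert space $\mathbb H$ with a fixed orthonormal basis. The upper bounds also hold in every finite dimension, with the same constants.

**Definition 2.1.** An *instance* consists of an objective and an oracle. The objective $f:\mathbb H\to\mathbb R$ is convex and $L$-smooth, and has a minimizer $x^*$ with $\|x^*\|\le R$. The oracle returns $G(x_t,\xi_t)=\nabla f(x_t)+Z_t$. The seeds $\xi_t$ are independent but need not be identically distributed. With $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$,
$$
\mathbb E[Z_t\mid\mathcal F_t]=0,\qquad \mathbb E[e^{\|Z_t\|^2/\sigma^2}\mid\mathcal F_t]\le e.
$$

**Definition 2.2.** A *mirror map* is a lower semicontinuous, $1$-strongly convex function $\psi:\mathbb H\to[0,\infty]$ with $\psi(0)=0$ and $D:=\sup_{\|x\|\le R}\psi(x)<\infty$.

Other strong convexity constants reduce to $1$ by rescaling the steps. Put $\Psi=\psi^*$ and $\Phi=\nabla\Psi$. Then $\Phi$ is $1$-Lipschitz, $\Phi(0)=0$, and
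$$
\langle\Phi(\theta),\theta\rangle\ge\Psi(\theta)\ge R\|\theta\|-D. \tag{5}
$$
The *Fenchel coupling* $F(z,\theta)=\psi(z)+\Psi(\theta)-\langle\theta,z\rangle$ is convex in $z$, vanishes at $z=\Phi(\theta)$, and is at least $\|z-\Phi(\theta)\|^2/2$.

**Definition 2.3.** A *profile* is a positive, eventually nondecreasing sequence $h(n)=o(\sqrt n)$. It is *achievable for $\psi$* if one deterministic nonnegative schedule has the following property. For every $\alpha\in(0,1)$ there is $C<\infty$ such that (3) satisfies (1) on every instance. The set of achievable profiles is $\mathcal A(\psi)$.

Since $h(n)/\sqrt n$ is bounded, capping it at one, as in [1], changes nothing. We write
$$
\Delta_n=f(x_n)-f^*,\qquad N_j=2^j,\qquad S_n=\sum_{t<n}\eta_t,\qquad Q_n=\sum_{t<n}\eta_t^2.
$$

A *link* is a concave nondecreasing function $r$ on $[0,\infty)$ with $r(0)=0$ and $0<r(u)\le u$ for $u>0$. A link that takes the value $R$ defines two mirror maps (Appendix A):

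- the *radial* map $\psi_r$, with $\Phi(\theta)=r(\|\theta\|)\,\theta/\|\theta\|$;
- the *coordinatewise* map, with $\Phi(\theta)_i=\operatorname{sign}(\theta_i)\,r(|\theta_i|)$.

For $r(u)=\min\{u,R\}$ these give lazy projection onto a ball and onto a box.

For any link and $k\ge0$, define
$$
q_k=\frac{4^k}{\log(k+3)},\qquad E_k=2^kr(2^k),\qquad w_k=\frac{q_k}{E_k^2}=\frac1{r(2^k)^2\log(k+3)},
$$
$$
W(m)=\sum_{k=0}^mw_k,\qquad \Omega_r(y)=W\bigl(\lfloor\log_2(1+y)\rfloor\bigr).
$$
We have $3\le q_{k+1}/q_k\le4$. Since $w_k$ is nonincreasing,
$$
W(m')\le\frac{m'+1}{m+1}\,W(m)\qquad(m'\ge m). \tag{6}
$$

**Theorem 2.4 (Exact frontier of a radial map).** *Let $r$ be a link that takes the value $R$. A profile $h$ belongs to $\mathcal A(\psi_r)$ if and only if, for some $C_0<\infty$,*
$$
\sum_{i=1}^jh_i^{-2}\le C_0\,\Omega_r(h_j^2/j)\qquad\text{for all }j\ge1. \tag{7}
$$

**Theorem 2.5 (The two extreme frontiers).** *For every mirror map $\psi$,*
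$$
\{\text{profiles satisfying (2)}\}\ \subseteq\ \mathcal A(\psi)\ \subseteq\ \{\text{profiles satisfying (4)}\}.
$$
*Let $r$ be a bounded link that takes the value $R$. Then the right inclusion is an equality for its radial map, and the left inclusion is an equality for its coordinatewise map.*

Section 3 proves sufficiency and Section 4 proves necessity. Appendix A assembles the two theorems and derives the following dichotomy.

**Corollary 2.6.** *Let $r$ be as in Theorem 2.4. If $\sum_kw_k<\infty$, then $\mathcal A(\psi_r)$ is given by (2). Otherwise the profile defined for large $n$ by*
$$
h^{r}(n)=r(\ell_2(n))\sqrt{\ell_1(n)\,\ell_2(n)\,\ell_4(n)}
$$
*is achievable, violates (2), and admits no achievable improvement $h=o(h^r)$.*

In the following examples, "optimal" has the meaning given in the corollary.

| Mirror map | Link $r(u)$ | Result |
|---|---|---|
| $\lVert x\rVert^2/2$ | $u$ | frontier (2) |
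| $\int_0^{\lVert x\rVert}se^{s^a}ds$ with $0<a<2$ | $\sim(\log u)^{1/a}$ | frontier (2) |
| $\int_0^{\lVert x\rVert}se^{s^a}ds$ with $a\ge2$ | $\sim(\log u)^{1/a}$ | optimal rate $\sqrt{\ell_1\ell_2\ell_3^{2/a}\ell_4/n}$ |
| lazy projection onto the ball | $\min\{u,R\}$ | optimal rate $\sqrt{\ell_1\ell_2\ell_4/n}$ |

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\psi,r,h,L,R,\sigma,\alpha$. In the necessity proofs they may also depend on the given schedule and its guarantee. They never depend on the instance or on a time or level index.

## 3 Sufficiency of the partial-sum criterion

### 3.1 A dyadic schedule with growing energy

Assume (7). Set $\eta_0=\eta_1=0$. For $j\ge1$, define
$$
k_j=\min\Bigl\{k\ge0:\sum_{i\le j}h_i^{-2}\le4C_0W(k)\Bigr\},\qquad
\eta_t=\gamma_j:=\frac{c_*E_{k_j}}{h_j\sqrt{N_j}}\quad(N_j\le t<N_{j+1}). \tag{8}
$$
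The schedule of [1] corresponds to keeping $k_j$ constant.

**Lemma 3.1.** *Each $k_j$ is finite. There is $c_*>0$, depending only on $h,r,L$, such that for all $j\ge1$,*
$$
\gamma_j\le\frac1{2L},\qquad j\gamma_j\le\frac{Ch_j}{\sqrt{N_j}},\qquad Q_{N_{j+1}}\le q_{k_j}.
$$

*Proof.* For large $j$, monotonicity gives $\sum_{i\le j}h_i^{-2}\ge j/(2h_j^2)$. If $h_j^2<j$, the right side of (7) equals $C_0w_0$. Hence $h_j^2\ge cj$ for all $j$.

Let $m=\lfloor\log_2(1+h_j^2/j)\rfloor$. By (6), $W(m)\le4W(\lfloor m/4\rfloor)$, so $k_j\le m/4$. Therefore
$$
\max\{E_{k_j},E_{k_j}^2\}\le16^{k_j}\le1+h_j^2/j\le Ch_j^2/j. \tag{9}
$$
This gives the first two claims for small $c_*$.

The indices $i$ with $k_i=k$ form an interval. Apart from the first of them, their terms $h_i^{-2}$ sum to at most $4C_0w_k$. The first satisfies $E_k^2/h_i^2\le C$ by (9). Thus $\sum_{i:k_i=k}E_k^2/h_i^2\le Cq_k$. Summing over $k\le k_j$ gives $Q_{N_{j+1}}\le Cc_*^2q_{k_j}$, and we take $c_*$ small. ∎

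### 3.2 Core tools: growth of the coupling and restarts

The first tool controls the trajectory even when the energy is infinite.

**Lemma 3.2.** *Let $\eta_t\le1/(2L)$ be deterministic, and fix $\alpha\in(0,1)$ and an instance.*

*(i) For a radial map $\psi_r$, with probability at least $1-\alpha/2$,*
$$
F(x^*,\theta_n)\le CE_k\qquad\text{for all }k,n\text{ with }Q_n\le q_k.
$$

*(ii) For any mirror map, if $Q_\infty\le q_0$, then $\sup_nF(x^*,\theta_n)\le C$ with probability at least $1-\alpha/2$.*

The second tool is the additive restart inequality of [1], extended to the Fenchel coupling.

**Lemma 3.3.** *Let $\psi$ be a mirror map, and suppose that $\eta_t=\gamma\in(0,1/(2L)]$ for $m\le t<m+T$. For every $\mathcal F_m$-measurable $y\in\operatorname{dom}\psi$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
f(x_{m+T})-f(y)\le\frac{4F(y,\theta_m)}{\gamma T}+11\sigma^2\gamma\log\frac{4T}\delta.
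$$

Both lemmas are proved in Appendix B.

### 3.3 Proof of sufficiency

**Theorem 3.4.** *Let $r$ be a link that takes the value $R$. A profile satisfying (7) is achievable for $\psi_r$. A profile satisfying (2) is achievable for every mirror map.*

*Proof.* Use the schedule (8). In epoch $j$, apply Lemma 3.3 with $m=N_j$ and $\delta=\alpha4^{-j}/2$. Take $y=x^*$ for $T=N_j$, and $y=x_{N_j}$ for each $1\le T<N_j$. The failure probabilities sum to $\alpha/2$.

Intersect these events with that of Lemma 3.2(i). By Lemma 3.1,
$$
\Delta_{N_{j+1}}\le\frac{CE_{k_j}}{\gamma_jN_j}+Cj\gamma_j\le\frac{Ch_j}{\sqrt{N_j}}.
$$
Since $F(x_{N_j},\theta_{N_j})=0$, we also have
$$
\Delta_n\le\Delta_{N_j}+\frac{Ch_j}{\sqrt{N_j}}\qquad(N_j\le n<N_{j+1}).
$$
Finally, $\Delta_1=\Delta_2\le LR^2/2$, and $h(m)\le Ch(n)$ whenever $m\le n$. Together these bounds give (1).

Under (2), take $\gamma_j=c_*/(h_j\sqrt{N_j})$. Again $h_j^2\ge cj$, and small $c_*$ ensures $\gamma_j\le1/(2L)$ and $Q_\infty\le q_0$. The same argument applies with Lemma 3.2(ii). ∎

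Given $r$, the schedule uses neither $R$ nor $\sigma$. An unbounded link therefore gives one method that works for all $R$.

**Remark 3.5.** Consider greedy projection $x_{t+1}=\Pi(x_t-\eta_tG(x_t,\xi_t))$ onto the ball of radius $R$. The proof of Lemma 3.3 applies with $\|z-x_t\|^2/2$ in place of $F(z,\theta_t)$, because identity (12) below becomes an inequality in the required direction. This quantity is at most $2R^2$. The argument above, with $\gamma_j=c_*/\sqrt{jN_j}$, then gives (1) for $h(n)=\sqrt{\log(n+1)}$.

## 4 Necessity of the partial-sum criterion

**Theorem 4.1.** *Let $\psi$ be a mirror map, $r$ a link and $u_0\ge1$. Assume that*
$$
\langle\Phi(\theta),\theta\rangle\ge\|\theta\|\,r(\|\theta\|)\qquad\text{whenever }\|\theta\|\ge u_0. \tag{10}
$$
*Let $h$ be a profile. Suppose that, for a single $\alpha\in(0,1)$, a deterministic nonnegative schedule satisfies (1) on every instance with a common constant $B$. Then (7) holds.*

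A radial map satisfies (10) with its own link. By (5), every mirror map satisfies (10) with $r(u)=\min\{u,R/2\}$.

The assumptions of Theorem 4.1 stay in force throughout this section. Put
$$
\varepsilon_j=\frac{h_j}{\sqrt{N_j}},\qquad p_j=\frac{S_{N_j}}{\sqrt{N_j}},\qquad A_j=\varepsilon_jS_{N_j}=h_jp_j.
$$
Then $\varepsilon_j\to0$ and $h_j^{-2}=p_j^2/A_j^2$.

Let $\zeta_t$ be independent $\mathcal N(0,\sigma^2/4)$ variables. They satisfy $\mathbb E e^{\zeta_t^2/\sigma^2}=\sqrt2\le e$. We also use $\phi(s)=\sqrt{1+s^2}-1$, which satisfies $|\phi'|\le1$ and $0\le\phi''\le1$. Since $v\mapsto\sqrt{1+v}-1$ is subadditive, $\sum_i\phi(s_i)\ge\phi\bigl((\sum_is_i^2)^{1/2}\bigr)$.

### 4.1 Step mass and energy levels

**Lemma 4.2.** *We have $\eta_t\to0$, and $c\le A_j\le Ch_j^2/j$ for all large $j$.*

This extends the step-mass bounds of [1] to arbitrary mirror maps. The proof, in Appendix C.1, uses a single direction and i.i.d. noise.

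Define the *level* of epoch $j$ by $k(j)=\min\{k\ge0:Q_{N_j}\le q_k\}$.

**Lemma 4.3.** *For every $k$, $\sum_{j:k(j)=k}p_j^2\le16q_k$.*

*Proof.* Fix $J$ with $k(J)=k$. Hardy's inequality gives $\sum_{n\ge1}(S_{\min\{n,N_J\}}/n)^2\le4Q_{N_J}\le4q_k$. For each $j\le J$, the terms with $N_j\le n<N_{j+1}$ contribute at least $p_j^2/4$. Take the supremum over $J$. ∎

It remains to bound $A_j$ from below in terms of its level.

### 4.2 Many independent trials in one instance

**Lemma 4.4.** *There are $c_0>0$ and $j_*$ with the following property. Suppose that $j_*\le j_1<\dots<j_m$ and*
$$
\varepsilon_{j_1}\ge\dots\ge\varepsilon_{j_m},\qquad u_0\le U_1\le\dots\le U_m,\qquad A_{j_l}\le c_0U_lr(U_l).
$$
*Put $n_0=0$, $n_l=N_{j_l}$ and*
$$
\mathcal E_l=\Bigl\{\Bigl|\sum_{n_{l-1}\le t<n_l}\eta_t\zeta_t\Bigr|\ge2U_l\Bigr\}.
$$
*Then $\mathbb P(\mathcal E_1\cup\dots\cup\mathcal E_m)\le\alpha$.*

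*Proof.* Let $c_1=\phi(r(1))/r(1)$, so that $\phi(s)\ge c_1s$ for $s\ge r(1)$. Set
$$
c_0=\frac{c_1}{2B},\qquad \lambda_l=\frac{2B\varepsilon_{j_l}}{c_1r(U_l)}.
$$
The slopes $\lambda_l$ are nonincreasing and satisfy $\lambda_lS_{n_l}\le U_l$. They are at most $L$ if $j_*$ is large.

For orthonormal vectors $e_1,\dots,e_l$, let $\mathcal P_l$ be the instance with objective
$$
f_l(x)=\sum_{i\le l}\lambda_i\,\phi(\langle x,e_i\rangle).
$$
Its noise is $Z_t=\zeta_te_i$ for $n_{i-1}\le t<n_i$ and $i\le l$, and is zero from time $n_l$ on. This instance is admissible, with $x^*=0$. Let $\mathcal V_l$ be the event that its run has $\Delta_n>Bh(n)/\sqrt n$ for some $1\le n\le n_l$.

*Step 1: $\mathcal E_l\subseteq\mathcal V_l$.* In $\mathcal P_l$, every $\theta_t$ lies in the span of $e_1,\dots,e_l$. The total drift along $e_l$ before time $n_l$ is at most $\lambda_lS_{n_l}\le U_l$. So $\|\theta_{n_l}\|\ge U_l$ on $\mathcal E_l$. By (10), the projection of $x_{n_l}$ onto that span has norm at least $r(U_l)$. Hence
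$$
f_l(x_{n_l})\ge\lambda_l\,\phi(r(U_l))\ge2B\varepsilon_{j_l}.
$$

*Step 2: choice of directions.* Fix $e_1,\dots,e_l$, and let $e_{l+1}$ run through an infinite orthonormal sequence orthogonal to them. Before time $n_l$, the oracles of $\mathcal P_l$ and $\mathcal P_{l+1}$ differ only by the term
$$
\lambda_{l+1}\phi'(\langle x,e_{l+1}\rangle)\,e_{l+1}.
$$
Fix a realization of $(\zeta_t)$. Along the sequence, $\langle x_t,e_{l+1}\rangle\to0$ for each iterate $x_t$ of $\mathcal P_l$. The maps $\Phi$, $\nabla f_l$ and $\phi'$ are Lipschitz, and $\phi'(0)=0$. Induction on $t\le n_l$ therefore shows that the iterates of $\mathcal P_{l+1}$ converge to those of $\mathcal P_l$.

Since $f_{l+1}\ge f_l$, a strict violation for $\mathcal P_l$ is eventually a violation for $\mathcal P_{l+1}$. Given $\delta>0$, dominated convergence lets us choose a deterministic $e_{l+1}$ with $\mathbb P(\mathcal V_l\setminus\mathcal V_{l+1})\le\delta$.

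Choosing the directions in turn gives
$$
\mathbb P\Bigl(\bigcup_l\mathcal E_l\Bigr)\le\mathbb P(\mathcal V_m)+m\delta\le\alpha+m\delta.
$$
The left side does not depend on the directions, so we may let $\delta\to0$. ∎

Enlarge $j_*$ so that Lemma 4.2 applies for $j\ge j_*$. Call $j\ge j_*$ a *record* if $\varepsilon_j=\min_{j_*\le i\le j}\varepsilon_i$. Let $\rho=\min\{1,\sigma/14\}$. Call a level $k$ *exceptional* if some record $j$ has $k(j)=k$ and $A_j\le c_0\rho^2E_k$.

The next lemma plays the role of the lower half of the law of the iterated logarithm.

**Lemma 4.5.** *(i) If $j\ge j_*$ and $k=k(j)$, then*
$$
A_j\ge c\sqrt{q_k}\,r(\sqrt{q_k})\ge cE_k/\log(k+3).
$$
*(ii) For every $K\ge1$, at most $C\sqrt K$ levels in $[K,2K)$ are exceptional.*

*Proof.* Both parts use $r(au)\ge ar(u)$ for $a\in[0,1]$.

(i) For $k\ge1$ we have $Q_{N_j}\ge q_k/4$. Take $m=1$ and $U_1=a\sqrt{q_k}$, with a constant $a\in(0,1]$ small enough that $\mathbb P(\mathcal E_1)>\alpha$. If $U_1\ge u_0$, Lemma 4.4 forces $A_j>c_0U_1r(U_1)$, which gives the claim. The finitely many remaining levels are covered by $A_j\ge c$.

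(ii) We may assume that $K$ is large. Keep the exceptional levels in $[K,2K)$ of the more frequent parity, and choose a witnessing record for each. Call these records $j_1<\dots<j_m$. Lemma 4.4 applies with $U_l=\rho2^{k(j_l)}$.

For $k=k(j_l)$, the Gaussian sum defining $\mathcal E_l$ has variance at least
$$
\frac{\sigma^2}4(q_{k-1}-q_{k-2})\ge\frac{\sigma^2q_k}{24}.
$$
Its standardized threshold $z$ thus satisfies
$$
z^2\le96\rho^2\sigma^{-2}\log(k+3)\le\tfrac12\log(2K+3).
$$
Since $\mathbb P(|\mathcal N(0,1)|\ge z)\ge ce^{-z^2}$, we get $\mathbb P(\mathcal E_l)\ge c/\sqrt K$. The events are independent, so $1-\alpha\le\exp(-cm/\sqrt K)$. ∎

### 4.3 Summation over levels

*Proof of Theorem 4.1.* Fix $J\ge j_*$. If $j>j_*$ is not a record and $i$ is the last record before it, then $\varepsilon_j>\varepsilon_i$. Equivalently, $h_j^{-2}<2^{i-j}h_i^{-2}$. Therefore
$$
\sum_{j\le J}h_j^{-2}\le C+2\sum_{\text{records }j\le J}\frac{p_j^2}{A_j^2}.
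$$
By Lemma 4.3, a non-exceptional level $k$ contributes at most $Cq_k/E_k^2=Cw_k$. By Lemma 4.5(i), any level contributes at most $Cw_k\log^2(k+3)$.

For $K$ a power of two, Lemma 4.5(ii) bounds the total from the exceptional levels in $[K,2K)$ by
$$
C\sqrt K\log^2(2K+3)\,w_K\le CKw_K\le C\sum_{K/2<k\le K}w_k.
$$
Summing over $K\le k(J)$ and adding the remaining levels gives
$$
\sum_{j\le J}h_j^{-2}\le C\,W(k(J)).
$$

Lemmas 4.2 and 4.5(i) give $2^{k(J)/2}\le CA_J\le Ch_J^2/J$. Hence
$$
k(J)+1\le C\bigl(1+\lfloor\log_2(1+h_J^2/J)\rfloor\bigr). \tag{11}
$$
By (6), this proves (7) for $J\ge j_*$. Enlarging $C_0$ covers the other indices. ∎

**Remark 4.6.** Lemmas 4.2 and 4.5(i) need only i.i.d. noise along one direction, since for $m=1$ the noise may continue forever. For any mirror map they give $A_j^2\ge cq_{k(j)}$, so each level contributes $O(1)$. By (11), validity on these instances alone forces $\sum_{i\le j}h_i^{-2}=O(\log(2+h_j^2/j))$. This excludes $h=o(\sqrt{\ell_1\ell_2})$.

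### 4.4 Boxes

For a bounded radial link, the accumulated noise acts like a random walk. For a coordinatewise link it can also produce a systematic drift of order $Q_n$.

**Theorem 4.7.** *Suppose in addition that $\psi$ is the coordinatewise map of a bounded link that takes the value $R$. Then (2) holds. It suffices to assume the guarantee on instances that involve two coordinates and have i.i.d. noise.*

The proof is in Appendix C.2. It uses a convex valley that narrows towards the minimizer. Noise across the valley pushes the dual variable towards the wide end. Such a drift towards flatter regions is familiar from work on implicit regularization [13].

## 5 Conclusion

Among the mirror maps of Definition 2.2, SGD has the smallest set of achievable time-uniform profiles, and lazy projection onto the ball has the largest. The gain is exactly the passage from (2) to (4). It reaches $\sqrt{\ell_1\ell_2\ell_4/n}$ and no rate of smaller order. We leave open whether the factor $\ell_4$ can be removed in a fixed dimension or for i.i.d. seeds.

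## AI use and reproducibility statement

This paper was written by an AI model. All proofs appear in the text and the appendices. They have not been machine-checked.

## A Deferred proofs from Section 2

**Links define mirror maps.** Take $\Psi(\theta)=\int_0^{\|\theta\|}r$ or $\Psi(\theta)=\sum_i\int_0^{|\theta_i|}r$. Each is convex and nonnegative, with $\Psi(0)=0$. Each has a $1$-Lipschitz gradient, because $r$ is $1$-Lipschitz. In the radial case this follows, for unit vectors $e,e'$, from
$$
\|r(u)e-r(u')e'\|^2=(r(u)-r(u'))^2+r(u)r(u')\|e-e'\|^2\le\|ue-u'e'\|^2.
$$
Hence $\psi=\Psi^*$ is $1$-strongly convex, with $\psi\ge0=\psi(0)$. If $r(u_R)=R$, then $r(u)\ge\min\{Ru/u_R,R\}$. In both cases this gives $\psi(x)\le u_R\|x\|^2/(2R)$ for $\|x\|\le R$.

**Proof of Theorems 2.4 and 2.5.** Theorem 2.4 follows from Theorems 3.4 and 4.1.

For a bounded link, $W(m)\asymp(m+1)/\log(m+3)$, so (7) is equivalent to (4). Theorem 4.1 with $r(u)=\min\{u,R/2\}$ gives the right inclusion of Theorem 2.5, and Theorem 2.4 gives its equality case. The left inclusion is in Theorem 3.4, and its equality case is Theorem 4.7. ∎

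**Proof of Corollary 2.6.** If $\sum_kw_k<\infty$, then $\Omega_r$ lies between two positive constants, and (7) reduces to (2).

Otherwise, note that
$$
h^r(2^i)^2\asymp i\log i\cdot r(\log i)^2\,\ell_3(i).
$$
For large $k$, the indices with $2^k\le\log i<2^{k+1}$ contribute order $w_k$ to $\sum_ih^r(2^i)^{-2}$. Thus
$$
\sum_{i\le j}h^r(2^i)^{-2}\asymp\Omega_r(\log j)\to\infty.
$$
For large $j$ we have $\log j\le h^r(2^j)^2/j\le(\log j)^4$. The lower bound shows that $h^r$ satisfies (7).

If $h=o(h^r)$, then $\sum_{i\le j}h_i^{-2}\big/\Omega_r(\log j)\to\infty$. But the upper bound and (6) give $\Omega_r(h_j^2/j)\le C\,\Omega_r(\log j)$. So (7) fails. ∎

## B Proofs for sufficiency

We use two standard consequences of the noise assumption, both proved in [1, Appendix B]. For $\mathcal F_t$-measurable $v$ and for $a\in[0,1]$,
$$
\mathbb E[e^{\langle Z_t,v\rangle}\mid\mathcal F_t]\le e^{2\sigma^2\|v\|^2},\qquad
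\mathbb E[e^{a\|Z_t\|^2/\sigma^2}\mid\mathcal F_t]\le e^a.
$$
Write $G_t=G(x_t,\xi_t)$.

### B.1 Proof of Lemma 3.3

Shift time so that $m=0$. Since $\psi(x_{t+1})+\Psi(\theta_{t+1})=\langle\theta_{t+1},x_{t+1}\rangle$, every $z\in\operatorname{dom}\psi$ satisfies
$$
\gamma\langle G_t,x_{t+1}-z\rangle=F(z,\theta_t)-F(z,\theta_{t+1})-F(x_{t+1},\theta_t). \tag{12}
$$
Smoothness and convexity give
$$
f(x_{t+1})-f(z)\le\langle\nabla f(x_t),x_{t+1}-z\rangle+\tfrac L2\|x_{t+1}-x_t\|^2.
$$
Substitute (12). Using $F(x_{t+1},\theta_t)\ge\|x_{t+1}-x_t\|^2/2$, the bound $L\le1/(2\gamma)$ and Young's inequality, we obtain
$$
f(x_{t+1})-f(z)\le\frac{F(z,\theta_t)-F(z,\theta_{t+1})}\gamma+\langle Z_t,z-x_t\rangle+\gamma\|Z_t\|^2. \tag{13}
$$

We use the weights of [1]. For $0\le t<T$, put $a_t=T-t$ and $v_t=2/(a_t(a_t+1))$, so that $\sum_{s=t}^{T-1}a_s=1/v_t$. Define $z_0=y$ and, for $1\le t<T$,
$$
v_tz_t=v_{t-1}z_{t-1}+(v_t-v_{t-1})x_t,\qquad d_t=z_{t-1}-x_t.
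$$
Take $z=z_t$ in (13), multiply by $a_tv_t$, and sum over $t$.

On the left, convexity gives $v_tf(z_t)\le v_0f(y)+\sum_{s=1}^t(v_s-v_{s-1})f(x_s)$. After this substitution, each $f(x_s)$ with $1\le s<T$ has coefficient
$$
a_{s-1}v_{s-1}-(v_s-v_{s-1})/v_s=0.
$$
The left side is therefore at least $f(x_T)-f(y)$.

On the right, for $t\ge1$, we have $v_tF(z_t,\theta_t)\le v_{t-1}F(z_{t-1},\theta_t)$ and $v_t(z_t-x_t)=v_{t-1}d_t$. Since $a_t-a_{t-1}=-1$, the coupling terms at time $t$ sum to at most $-v_{t-1}\|d_t\|^2/(2\gamma)$. At $t=0$, use $\langle Z_0,y-x_0\rangle\le F(y,\theta_0)/\gamma+\gamma\|Z_0\|^2/2$. Altogether,
$$
f(x_T)-f(y)\le\frac{4F(y,\theta_0)}{\gamma(T+1)}+3\gamma\sum_{t<T}\frac{\|Z_t\|^2}{a_t+1}+X,
$$
where
$$
X=\sum_{t=1}^{T-1}v_{t-1}\Bigl(a_t\langle Z_t,d_t\rangle-\frac{\|d_t\|^2}{2\gamma}\Bigr).
$$
Because $a_t^2v_{t-1}\le2$, the two moment bounds give
$$
\mathbb E\,e^{X/(8\sigma^2\gamma)}\le1,\qquad
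\mathbb E\exp\Bigl(\sum_{t<T}\frac{\|Z_t\|^2}{\sigma^2(a_t+1)}\Bigr)\le T+1.
$$
Apply Markov's inequality to each at level $\delta/2$. ∎

### B.2 Proof of Lemma 3.2

We first prove (i). Write $F_t=F(x^*,\theta_t)$, and let $\kappa(u)=r(u)/u$ with $\kappa(0)=1$. The function $\kappa$ is nonincreasing and at most one.

*Step 1: a recursion with local curvature.* Let $u=\|\theta\|$ and $u'=\|\theta'\|$. The value $r(u')$ lies between $\kappa(u)u'$ and $\kappa(u)u$. Hence
$$
\|\Phi(\theta')-\Phi(\theta)\|\le\kappa(u)\|\theta'-\theta\|+|r(u')-\kappa(u)u'|\le2\kappa(u)\|\theta'-\theta\|.
$$
Integrating along a segment gives $\Psi(\theta+v)\le\Psi(\theta)+\langle\Phi(\theta),v\rangle+\kappa(u)\|v\|^2$. Cocoercivity and $\eta_t\le1/(2L)$ give $2\eta_t^2\|\nabla f(x_t)\|^2\le\eta_t\langle\nabla f(x_t),x_t-x^*\rangle$. Therefore
$$
F_{t+1}\le F_t-\eta_t\langle Z_t,x_t-x^*\rangle+2\kappa(\|\theta_t\|)\,\eta_t^2\|Z_t\|^2. \tag{14}
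$$

*Step 2: geometry at level $k$.* Put $U=2^k$, so that $E_k=Ur(U)$. By concavity of $r$, for $u=\|\theta\|$,
$$
\tfrac12ur(u)-Ru\le F(x^*,\theta)\le D+ur(u)+Ru. \tag{15}
$$
Fix $\Lambda\ge1$ with $\Lambda r(1)\ge D$, and let $\tau=\inf\{t:F_t>\Lambda E_k\}$. Then $\tau\ge1$. All constants below are independent of $\Lambda$ and $k$.

Consider $t<\tau$ and put $u=\|\theta_t\|$. If $u\ge U$ and $r(u)\ge4R$, then (15) gives $ur(u)\le4\Lambda E_k$. It follows that $r(u)^2=ur(u)\kappa(u)\le4\Lambda r(U)^2$. Otherwise $r(u)\le\max\{r(U),4R\}$. Since $r(U)\ge r(1)$, in both cases
$$
\|x_t-x^*\|\le C\sqrt\Lambda\,r(U). \tag{16}
$$

*Step 3: concentration.* Put $\iota=\log(6(k+3)^2/\alpha)$, so that $q_k(1+\iota)\le CU^2$. The squared-norm moment bound and Markov's inequality give, with probability at least $1-e^{-\iota}$,
$$
\sum_{t:\,Q_{t+1}\le q_k}\eta_t^2\|Z_t\|^2\le\sigma^2q_k(1+\iota)\le CU^2. \tag{17}
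$$
The directional moment bound, (16) and Ville's inequality give, with probability at least $1-2e^{-\iota}$,
$$
\sup_{n:\,Q_n\le q_k}\Bigl|\sum_{t<\min\{n,\tau\}}\eta_t\langle Z_t,x_t-x^*\rangle\Bigr|
\le C\sqrt\Lambda\,r(U)\sqrt{q_k\iota}\le C\sqrt\Lambda\,E_k. \tag{18}
$$

*Step 4: the last exit.* Suppose that (17) and (18) hold, that $\tau<\infty$, and that $Q_\tau\le q_k$. Let $s$ be the last index before $\tau$ with $\|\theta_s\|\le U$. It exists because $\theta_0=0$. By (17),
$$
\|\theta_{s+1}\|\le U+\tfrac12(U+R)+\eta_s\|Z_s\|\le CU.
$$
So $F_{s+1}\le CE_k$, by (15) and concavity of $r$.

For $s<t<\tau$ we have $\kappa(\|\theta_t\|)\le\kappa(U)$. Summing (14) over these $t$ gives
$$
F_\tau\le CE_k+C\sqrt\Lambda\,E_k+C\kappa(U)U^2\le C\sqrt\Lambda\,E_k.
$$
For a large enough constant $\Lambda$, this contradicts $F_\tau>\Lambda E_k$. The failure probabilities $3e^{-\iota}$ sum over $k$ to at most $\alpha/2$, which proves (i).

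For (ii), inequality (14) holds with $\kappa\equiv1$, because $\Phi$ is $1$-Lipschitz. Let $\tau=\inf\{t:F_t>\Lambda\}$. Before $\tau$ we have $\|x_t-x^*\|^2\le2\Lambda$. Step 3 with $k=0$, followed by summing (14) from time zero, gives $F_\tau\le D+C+C\sqrt\Lambda$ whenever $\tau<\infty$. For large $\Lambda$ this is again a contradiction. ∎

## C Proofs for necessity

### C.1 Proof of Lemma 4.2

Let $e$ be the first basis vector.

*Lower bound.* Use zero noise and $f(x)=\lambda\phi(\langle x,e\rangle-R)$, where $\lambda=2B\varepsilon_j/\phi(R/2)$. This instance is admissible for large $j$. The guarantee at time $N_j$ forces $\|x_{N_j}\|\ge R/2$. On the other hand, $\|x_{N_j}\|\le\|\theta_{N_j}\|\le\lambda S_{N_j}$. Hence $A_j\ge c$.

*Upper bound.* The function $g(y)=\langle\Phi(ye),e\rangle$ is nondecreasing and Lipschitz. It vanishes at zero, and by (5) it is positive for large $y$. By absolute continuity, there is $y^*>0$ with $g(y^*)\le R$ and $g'(y^*)>0$. Monotonicity then gives
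$$
|g(y)-g(y^*)|\ge c\min\{|y-y^*|,1\}.
$$
Take $f(x)=\frac L2(\langle x,e\rangle-g(y^*))^2$ and $Z_t=\zeta_te$. Then $\theta_t=y_te$, where
$$
y_{t+1}=y_t-\eta_tL\bigl(g(y_t)-g(y^*)\bigr)-\eta_t\zeta_t.
$$
Let $j$ be large. On the event in (1), both $|g(y_t)-g(y^*)|$ and $|y_t-y^*|$ are at most $C\sqrt{\varepsilon_{j+1}}$ for $N_j\le t\le N_{j+1}$. Thus, with probability at least $1-\alpha$, every interval $I\subseteq[N_j,N_{j+1})$ satisfies
$$
\Bigl|\sum_{t\in I}\eta_t\zeta_t\Bigr|\le C\sqrt{\varepsilon_{j+1}}\Bigl(1+\sum_{t\in I}\eta_t\Bigr). \tag{19}
$$
For $I=\{t\}$, the bounded Gaussian density forces $\eta_t/(1+\eta_t)\le C\sqrt{\varepsilon_{j+1}}$. So $\eta_t\to0$.

Put $H_j=S_{N_{j+1}}-S_{N_j}$. We claim that $H_j\le C\varepsilon_{j+1}N_j/j$ for large $j$. This is clear if $H_j\le N_j^{1/4}$, because $\varepsilon_{j+1}N_j\ge c\sqrt{N_j}$.

Otherwise, since eventually $\eta_t\le1$, we can cut the epoch greedily into at least $H_j/4$ disjoint intervals with step sum in $[1,2]$. At least half of them have length at most $8N_j/H_j$. By Cauchy–Schwarz, the Gaussian sum over each such interval has variance at least $\sigma^2H_j/(32N_j)$. It therefore violates (19) with probability at least $c\exp(-C\varepsilon_{j+1}N_j/H_j)$. Independence gives
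$$
1-\alpha\le\exp\bigl(-cH_je^{-C\varepsilon_{j+1}N_j/H_j}\bigr).
$$
Hence $C\varepsilon_{j+1}N_j/H_j\ge\log H_j-C\ge cj$, which proves the claim.

Summing over epochs,
$$
S_{N_j}\le C+C\sum_{1\le i<j}\frac{h_{i+1}2^{i/2}}i\le\frac{Ch_j2^{j/2}}j.
$$
Multiplying by $\varepsilon_j$ gives $A_j\le Ch_j^2/j$. ∎

### C.2 Proof of Theorem 4.7

Here $r$ denotes the bounded link that defines $\psi$. Write $(u,s)$ for the first two coordinates of $x$, and $(y,z)$ for those of $\theta$. Let $b=1+\sup r$. Define $\chi(\varrho)=(1+\varrho^2)/2$ for $\varrho\le1$ and $\chi(\varrho)=\varrho$ for $\varrho\ge1$, and put
$$
P(u,s)=\chi\bigl(\sqrt{u^2+(b-s)^2}\bigr)-(b-s).
$$
This is a Huber function plus an affine term. It is convex, $1$-smooth and nonnegative, with $P(0,R)=0$.

At every iterate $b-s\ge1$. With $\varrho=\sqrt{u^2+(b-s)^2}$, we therefore have
$$
\partial_uP=\frac u\varrho,\qquad \partial_sP=\frac{u^2}{\varrho(\varrho+b-s)}.
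$$
Let $m_t=\min\{|y_t|,1\}$, so that $|u_t|\ge r(1)m_t$. At $x_t$, the derivative $\partial_uP$ has the sign of $y_t$ and magnitude at most $m_t$. Also $\partial_sP\ge cm_t^2$, since the iterates are bounded.

The steps are bounded by Lemma 4.2. Choose $0<\mu\le\min\{L/2,\sigma\}$ such that $\beta_t:=\mu\eta_t\le1$ for all $t$. For large $j$, put $n=N_j$ and take
$$
f=\mu P+\lambda\phi(s-R),\qquad \lambda=\frac{2B\varepsilon_j}{\phi(R)}\le\frac L2.
$$
The noise is $\mu\omega_t$ in the first coordinate, where the $\omega_t$ are independent uniform signs. This instance is admissible, with minimizer $(0,R)$ and $f^*=0$.

We have $y_{t+1}=\bar y_t-\beta_t\omega_t$, where $\bar y_t=y_t-\beta_t\partial_uP(x_t)$ lies between $0$ and $y_t$. The following bounds hold:
$$
\cos\bar y_t-\cos y_t\le\beta_tm_t^2,\qquad \cos\bar y_t\ge1-2m_t^2,\qquad \frac{\beta_t^2}3\le1-\cos\beta_t\le\frac{\beta_t^2}2.
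$$
The addition formula for the cosine then gives
$$
\cos y_{t+1}-\cos y_t\le2\beta_tm_t^2-\beta_t^2/3+\omega_t\sin\bar y_t\sin\beta_t.
$$
Let $\delta=(1-\alpha)/2$. By $\cosh a\le e^{a^2/2}$ and Markov's inequality, with probability at least $1-\delta$ the last terms sum over $t<n$ to at most $\frac12\sum_{t<n}\beta_t^2m_t^2+\log(1/\delta)$. On this event, telescoping yields
$$
\frac52\sum_{t<n}\beta_tm_t^2\ge\frac{\mu^2Q_n}3-2-\log\frac1\delta.
$$
Consequently,
$$
z_n\le-c\sum_{t<n}\beta_tm_t^2+\lambda S_n\le C-cQ_n+CA_j.
$$

On the event in (1) we must have $z_n>0$. Otherwise $s_n\le0$, and then $\Delta_n\ge\lambda\phi(R)=2B\varepsilon_j$. The two events intersect because $\alpha+\delta<1$, so $Q_{N_j}\le C+CA_j$.

Combining this with $A_j\ge c$ gives $A_j\ge c(1+Q_{N_j})\ge cq_{k(j)}$ for large $j$. By Lemma 4.3,
$$
\sum_jh_j^{-2}\le C+C\sum_{k\ge0}\frac{q_k}{q_k^2}<\infty.\qquad\blacksquare
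$$
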